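# The Price of Local Knot Relocation in Adaptive Regression Splines

Claude

*Autonomous unpublished manuscript*

Adaptive spline procedures add knots one at a time, and some relocate a few existing knots after each addition. In this article, we study how close any such procedure can stay to the globally optimal knots. We consider splines of order $m$, a regression function whose $m$th derivative is continuous and not identically zero, and schemes that alter on average at most $j$ knot intervals per added knot. No such scheme is asymptotically optimal. The smallest possible upper limit of the ratio of squared approximation errors is at most
$$\frac{j^{-2m}-(j+1)^{-2m}}{2m\log^{2m+1}(1+1/j)}.$$
Equality holds for every $j$ when $m\le2$, and for all sufficiently large $j$ when $m\ge3$. For fixed $j$, the smallest ratio grows exponentially in $m$. Parallel results hold for a penalized error. The main tool is a stability theorem for the optimality of equally spaced knots.

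KEY WORDS: Free knots; Knot confounding; Knot relocation; Lower bound; Monospline.

## 1. INTRODUCTION

Suppose that a function $f$ on $[0,1]$ is estimated from noisy observations by a least squares spline. A joint search over all knots is expensive, so knots are usually added in stages and a model selector picks one of the resulting fits. A knot that is well placed at one stage may be badly placed at a later one. Zhou and Shen (2001) called this the knot confounding problem. Their procedure, spatially adaptive regression splines (SARS), responds by relocating the two neighbors of each new knot. They argued that distant knots can be left alone, because the effect of an addition on the fit decays exponentially. They left open whether the resulting knots are globally optimal.

We ask how much of the confounding can be removed by any scheme of this kind. The scheme may know $f$, plan ahead, and use unlimited computation. Only the number of knot intervals that it alters is restricted.

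The benchmark is the asymptotic error of the optimal knots, found by Barrow and Smith (1978). The closest results on sequential placement concern interval lengths. De Bruijn and Erdős (1949) showed that when points are added successively to a circle, the longest gap is infinitely often at least about $1/\log 2$ times the average, and that a logarithmic sequence is extremal. Friedman, Psomas, and Vardi (2015) allowed a bounded number of disruptions per arrival in dividing a resource, and found that harmonic allocations are optimal for the smallest share. Our construction adapts these two ideas. Related restrictions are known for extensible quadrature with equal weights (Owen 2016) and for incremental clustering (Kozma 2026).

These results do not determine the error of a smooth spline, which is not a sum of contributions from separate intervals. One might even expect smoothness to remove the loss. A B-spline covers $m$ intervals, and along a nested sequence the sums of $m$ consecutive gaps can be kept within a factor $1+O(m^{-1}\log m)$ of one another (Clément and Steinerberger 2025). For $f\in C^m[0,1]$ with $f^{(m)}\not\equiv0$, we show the following:

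1. A bounded amount of relocation per added knot never gives asymptotically optimal knots at all stages.
2. The least possible loss is an explicit constant, free of $f$, when $m\le2$ or the relocation budget is sufficiently large.
3. For a fixed budget, the loss in squared approximation error grows exponentially with $m$.

Section 2 defines knot paths, and Section 3 constructs an efficient one. Section 4 states the lower bounds and the stability theorem behind them. Section 5 discusses what remains open, and the Appendix contains the proofs.

## 2. SPLINE REGRESSION AND KNOT PATHS

Throughout, $f\in C^m[0,1]$ and $f^{(m)}\not\equiv0$. For a partition $\mathbf t=(0=t_0<\cdots<t_k=1)$, let $S(m,\mathbf t)$ be the space of splines of order $m$ with these simple knots. Let $e(\mathbf t)$ be the $L_2$ distance from $f$ to $S(m,\mathbf t)$, and let $E_k$ be its infimum over partitions into $k$ intervals. Write
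$$p=2m+1,\qquad b=\frac{|B_{2m}|}{(2m)!}=\frac{2\zeta(2m)}{(2\pi)^{2m}},\qquad A=\int_0^1|f^{(m)}|^{2/p},$$
where $B_{2m}$ is a Bernoulli number. Barrow and Smith (1978) proved that
$$E_k^2\sim bA^pk^{-2m}\quad\text{as }k\to\infty. \tag{1}$$

A *knot path* is a sequence $\mathbf t_1,\mathbf t_2,\ldots$ in which $\mathbf t_k$ has $k$ intervals. Let $j_k$ be the number of intervals of $\mathbf t_k$ that are not intervals of $\mathbf t_{k+1}$, and let $D_k=j_1+\cdots+j_{k-1}$. For an integer $j\ge1$, the path has *budget* $j$ if $\limsup D_k/k\le j$.

Forward addition has budget 1. Adding a knot and relocating its two neighbors, the basic move of SARS, has budget 3. Adding a knot and relocating any $l$ others has budget $3l+1$.

In the Gaussian white noise model with noise level $\sigma/\sqrt n$, the least squares spline with fixed knots has mean integrated squared error $e^2(\mathbf t)+(k+m-1)\sigma^2/n$. An ideal model selector therefore minimizes $e^2+\lambda k$, with $\lambda=\sigma^2/n$. Define
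$$R(\lambda)=\min_k\{e^2(\mathbf t_k)+\lambda k\},\qquad R^*(\lambda)=\min_k\{E_k^2+\lambda k\}.$$
By (1),
$$R^*(\lambda)\sim pbA^pu^{-2m}\quad\text{when }\lambda=2mbA^pu^{-p}\text{ and }u\to\infty. \tag{2}$$
We measure the unavoidable loss by
$$P_m(j)=\inf\limsup_{k\to\infty}\frac{e^2(\mathbf t_k)}{E_k^2},\qquad Q_m(j)=\inf\limsup_{\lambda\to0}\frac{R(\lambda)}{R^*(\lambda)}.$$
Both infima are over paths with budget $j$, and the dependence on $f$ is suppressed. The second quantity allows the selector to skip poor stages of the path. It follows from (1) and (2) that $Q_m(j)^p\le P_m(j)$.

## 3. A LOGARITHMIC RELOCATION SCHEME

Let $q=1+1/j$ and $\varepsilon>0$. The scheme is as follows.

*Step 1 (Change of Scale).* Let $F$ be the distribution function on $[0,1]$ with density proportional to $|f^{(m)}|^{2/p}+\varepsilon$.

*Step 2 (Knot Placement).* Fix $c$ so that $c+\log_qi$ is not an integer for any positive integer $i$. The interior knots of $\mathbf t_{k+1}$ are
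$$F^{-1}\big((c+\log_qi)\bmod 1\big),\qquad jk\le i<(j+1)k. \tag{3}$$

The indices $jk$ and $(j+1)k$ give the same point on the circle $\mathbb R/\mathbb Z$. For $k\ge j$, increasing $k$ by one therefore replaces $j$ consecutive arcs by $j+1$ arcs. One more interval of $[0,1]$ is altered when these arcs contain 0, which happens $O(\log k)$ times in $k$ steps. Hence the path has budget $j$.

Its performance is described by
$$\kappa=\kappa_m(j)=\frac{j^{-2m}-(j+1)^{-2m}}{2m\log^p q}.$$
Put $z_0=1/\{(j+1)\log q\}$ and $z_1=1/(j\log q)$. If $\log Z$ is uniform on $[\log z_0,\log z_1]$, then $E(Z^{-1})=1$ and $E(Z^{2m})=\kappa$. By Jensen's inequality, $\kappa>1$. Also,
$$\kappa^{1/p}\le z_1\le1+\frac1{2j},\qquad \kappa_m(j)=1+\frac{m(2m+1)}{12j^2}+O(j^{-3})\quad\text{for fixed }m.$$

## 4. LIMITS OF KNOT RELOCATION

### 4.1 The Exact Loss

**Theorem 1.** Let $f\in C^m[0,1]$ with $f^{(m)}\not\equiv0$. There are integers $J_m$, depending only on $m$ and with $J_1=J_2=1$, such that the following hold.

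(a) For every $j$, $Q_m(j)^p\le P_m(j)\le\kappa_m(j)$.

(b) For $j\ge J_m$, $Q_m(j)^p=P_m(j)=\kappa_m(j)$.

(c) For $j\ge J_m$ and $\varepsilon>0$, there exist $M=M(m,j,\varepsilon)$ and $\lambda_0=\lambda_0(f,m,j,\varepsilon)>0$ with the following property. If a path satisfies $D_k\le jk$ for all $k$, then every interval $[\lambda/M,\lambda]$ with $\lambda\le\lambda_0$ contains a point at which $R/R^*\ge\kappa_m(j)^{1/p}-\varepsilon$.

A path with budget $j$ also has every larger budget. Thus $Q_m(j)>1$ and $P_m(j)>1$ for all $m$ and $j$. The constants in (c) do not depend on the path, so (c) applies to each realization of a random path as well.

For linear splines, the least ratio of squared errors is $\kappa_2(1)\approx1.465$ without relocation and $\kappa_2(3)\approx1.071$ with the budget of the SARS move. For cubic splines, part (a) gives the upper bounds $\kappa_4(1)\approx3.371$ and $\kappa_4(3)\approx1.270$.

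### 4.2 Splines of High Order

Theorem 1 settles the case in which the budget is large relative to the order. The next result treats the opposite case.

**Theorem 2.** For each $j$ there is an $m_j$ such that, for all $m\ge m_j$ and all $f\in C^m[0,1]$ with $f^{(m)}\not\equiv0$,
$$1+\frac1{25j}\le Q_m(j)\le P_m(j)^{1/(2m+1)}\le1+\frac1{2j}.$$

Hence the excess penalized error has order $j^{-2}$ for fixed $m$, but order $j^{-1}$ for large $m$. The wide support of high-order B-splines does not average out the confounding.

### 4.3 Stability of Equally Spaced Knots

Let $T$ be a multiset of $N\ge1$ points on a circle of length $L$, with successive gaps $h_1,\ldots,h_N\ge0$. A *monospline for* $T$ is a function $r$ that satisfies $r^{(m)}=1$ in each gap and is $C^{m-1-\mu}$ near each knot of multiplicity $\mu$. No condition is imposed when $\mu\ge m$. Let $\mathcal I(T)$ be the minimum of $\int r^2$ over these functions.

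Put $\phi(h)=h^p-ph+2m$, which decreases to 0 on $[0,1]$ and increases afterward. Let $\phi_\eta(h)$ be the value of $\phi$ at the point of $[1-\eta,1+\eta]$ nearest to $h$.

**Theorem 3.** For each $m$ there is an $\eta>0$ such that, for all $L$ and $T$,
$$\mathcal I(T)/b\ge pL-2mN+\sum_{i=1}^N\phi_\eta(h_i). \tag{4}$$
For $m\le2$, $\phi_\eta$ may be replaced by $\phi$.

Without the last sum, (4) expresses the optimality of equally spaced nodes for quadrature in a periodic Sobolev space (see Zhensykbaev 1981). The new term charges for each irregular gap separately. Equality holds when all gaps have a common length in $[1-\eta,1+\eta]$, and this sharpness produces the exact constant in Theorem 1.

## 5. CONCLUSION

For smooth functions, a bounded relocation budget cannot eliminate knot confounding. The logarithmic scheme is asymptotically best, as $\varepsilon\to0$, when $m\le2$ or $j\ge J_m$.

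The threshold $J_m$ comes from a compactness argument and is not explicit for $m\ge3$. For cubic splines with budget 3, we have therefore proved only that $1<P_4(3)\le\kappa_4(3)$. The results concern approximation and penalized errors along a path. They do not cover the additional error of data-driven selection, or a separate global optimization after the number of knots has been chosen.

## APPENDIX: PROOFS

Lemma A.1 reduces a general $f$ to monosplines. Lemma A.2 proves (4) for nearly equal gaps, and Lemmas A.3 and A.4 show that only this case matters. Lemma A.5 is used for Theorem 2. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the quasi-interpolant $\Pi$ of de Boor and Fix (1973), with each coefficient functional evaluated at the midpoint of the support of its B-spline. It is local, reproduces polynomials of degree less than $m$, and satisfies
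$$|u-\Pi u|\le C\|u^{(m)}\|_\infty(t_{i+m}-t_{i+1-m})^m\quad\text{on }[t_i,t_{i+1}], \tag{A.1}$$
where the end knots are repeated. We also use the Bernoulli monospline $\mathcal B(x)=B_m(x-\lfloor x\rfloor)/m!$, for which $\int_0^1\mathcal B^2=b$.

**Lemma A.1.** There exist $A'$ arbitrarily close to $A$, a continuous nondecreasing map $F$ of $[0,1]$ onto itself, and a finite multiset $T_0$ with the following property. For every partition $\mathbf t$,
$$e^2(\mathbf t)\ge A'^p\,\mathcal I(T),$$
where $T$ consists of $F(t_1),\ldots,F(t_k)$ and $T_0$, viewed on $\mathbb R/\mathbb Z$.

*Proof of Lemma A.1.* Divide $[0,1]$ into intervals $I$ on which $|f^{(m)}-a_I|\le\delta$ for constants $a_I$. Let $d_I$ denote distance from $S(m,\mathbf t)$ in $L_2(I)$, and let $h_i$ be the lengths into which $\mathbf t$ cuts $I$.

By (A.1), $d_I^2(f-a_Ix^m/m!)\le C\delta^2\sum h_i^p$. Approximating separately on each subinterval shows that $d_I^2(x^m/m!)\ge c\sum h_i^p$. Hence
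$$d_I^2(f)\ge\rho_I^p\,d_I^2(x^m/m!),\qquad \rho_I=(|a_I|-C\delta)_+^{2/p}.$$
Set $A'=\sum\rho_I|I|$ and $F'=\rho_I/A'$ on $I$. Let $T_0$ contain the images of the endpoints of the intervals $I$, each $m$ times. A dilation by $\rho$ multiplies $d_I^2(x^m/m!)$ by $\rho^p$, which gives the inequality. Finally, $A'\to A$ as $\delta\to0$. ∎

In Lemmas A.2–A.4 we assume that $m\ge3$. Define
$$g_h(x)=(-1)^mh^{2m}\{B_{2m}(x/h-\lfloor x/h\rfloor)-B_{2m}\}/(2m)!.$$
This function is even, has period $h$ and mean $bh^{2m}$, and vanishes on $h\mathbb Z$. Its derivative is positive and concave on $(0,h/2)$, and $(-1)^mg_h^{(m)}(x)=h^m\mathcal B(x/h)$.

**Lemma A.2.** There is a $\delta>0$, depending only on $m$, such that $\mathcal I(T)\ge b\sum h_i^p$ whenever $\max|h_i-1|\le\delta$.

*Proof of Lemma A.2.* We first reduce the claim to a second variation, uniformly in $N$. We have
$$\mathcal I(T)=\max\Big\{2\int u-\int(u^{(m)})^2: u\in H^m\text{ periodic},\ u|_T=0\Big\}.$$
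Indeed, $\int u=(-1)^m\int ru^{(m)}$ for every monospline $r$, and at the maximizer $(-1)^mu^{(m)}$ is itself a monospline.

Fix $w_i=(u',\ldots,u^{(m-1)})(t_i)$ and maximize within the gaps $h_i=t_{i+1}-t_i$. This gives
$$\mathcal I(T)=\max_w\sum_i\Lambda(h_i,w_i,w_{i+1}),$$
where $\Lambda$ is a quadratic polynomial in its last two arguments, with coefficients smooth in the first. For unit gaps, the quadratic part of the sum is at most $-c\|w\|^2$, because Rolle's theorem gives $\|u\|_{H^m}\le C\|u^{(m)}\|_2$ when $u$ vanishes on $\mathbb Z$. For equal gaps $h$, the maximizer is $g_h$. Denote its data by $w(h)$, so that $\Lambda(h,w(h),w(h))=bh^p$.

Write $w_i=w(h_i)+y_i$ and $d_i=h_{i+1}-h_i$. Expand the $i$th term of the sum, less $bh_i^p$, in $(d_i,y_i,y_{i+1})$. By stationarity at equal gaps, the linear part has the form $a(h_i)d_i+v(h_i)\cdot(y_i-y_{i+1})$. After summation, this part is quadratic as well:
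$$\sum a(h_i)d_i=-\tfrac12a'(1)\|d\|^2+O(\delta)\|d\|^2,$$
$$\sum v(h_i)\cdot(y_i-y_{i+1})=\sum\{v(h_{i+1})-v(h_i)\}\cdot y_{i+1}.$$
The first identity follows by telescoping a primitive of $a$. Thus the whole sum is a fixed quadratic form in $(d,y)$, up to $O(\delta)(\|d\|^2+\|y\|^2)$. Maximizing over $y$ yields
$$\mathcal I(T)-b\sum h_i^p=\mathcal Q(d)+O(\delta)\|d\|^2, \tag{A.2}$$
where $\mathcal Q$ is a quadratic form and the constants do not depend on $N$. It suffices to show that $\mathcal Q(d)\ge c\|d\|^2$.

By (A.2), $\mathcal Q$ is the coefficient of $\varepsilon^2$ on the left side when $t_l=l+\varepsilon\xi_l$, $\sum\xi_l=0$, and $d$ is the second difference of $\xi$. Parseval's identity gives
$$\mathcal I(T)=\min_{\sum a_l=N}\ \frac1N\sum_{0\ne\omega\in(2\pi/N)\mathbb Z}\omega^{-2m}\Big|\sum_la_le^{-\mathrm i\omega t_l}\Big|^2.$$
Put $s=2m\ge6$. Expand about $a_l=1$ and minimize over the first-order change in the weights, separately at each frequency $2\pi x$. The second-order term of $\mathcal I$ is the form in $\xi$ with multiplier $(2\pi)^{2-s}\Psi(x)$, where
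$$\Psi(x)=\min_{\gamma\in\mathbb R}\sum_{l\in\mathbb Z}\frac{(l-\gamma)^2}{(l+x)^s}-2\zeta(s-2).$$
The multiplier for $b\sum h_i^p$ is $(2\pi)^{2-s}s(s+1)\zeta(s)\pi^{-2}\sin^2\pi x$. Since $x^2-\pi^{-2}\sin^2\pi x\ge c\sin^4\pi x$, it is enough to prove that
$$\Psi(x)\ge s(s+1)\zeta(s)x^2,\qquad0<x\le1/2. \tag{A.3}$$

Let $S=\sum(l+x)^{-s}$ and $W=-\sum l(l+x)^{-s}$. The binomial series gives $W=W_1+W_3+\cdots$, with $W_i=2\binom{s+i-1}{i}\zeta(s+i-1)x^i$. It also shows that the difference of the two sides of (A.3) is $U-W^2/S$, where
$$U=x\sum_{i=3,5,\ldots}\frac{s+i}{i+1}W_i.$$
Because $(s+3)/4\ge2$ and $W_3\ge9x^2W_1$, we have $U\ge x\min(1,9x^2)W$. For $x\ge1/3$, use $xS-W=\sum(l+x)^{1-s}\ge0$. For $x\le1/3$, use
$$W/S\le\{x/(1-x)\}^s\zeta(s-1)\le x^3.$$
In both cases $U\ge W^2/S$. ∎

Now consider pairs $(r,T)$ on $\mathbb R$, where $T$ is locally finite and $r$ is a monospline for $T$. The *cost* of a bounded interval $I$ is $b^{-1}\int_Ir^2+2m|T\cap I|$. A pair is a *ground state* if no change confined to a bounded interval lowers the cost of that interval.

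A sequence of pairs is *almost minimal* if there are $\varepsilon_n\to0$ with the following property. For each bounded $I$ and all large $n$, a change confined to $I$ lowers the cost by at most $\varepsilon_n(1+N_I)$, where $N_I$ counts the old and new knots in $I$.

**Lemma A.3.** Every almost minimal sequence has a subsequence whose knots and polynomial pieces converge locally to those of a ground state. In a ground state, the gaps and the costs of unit intervals are bounded by constants depending only on $m$.

*Proof of Lemma A.3.* On a unit interval we may replace $r$ by one piece of $\mathcal B$, using $m$-fold knots at the ends. This bounds the cost of unit intervals. Since $\int r^2\ge ch^p$ on a gap of length $h$, it also bounds the gaps.

Pass to a subsequence along which $T_n\to T$ locally and $r_n\to r$ weakly in $L_2$ on bounded sets. The polynomial pieces converge away from $T$. Locally, multiplication by $\prod_{t\in T_n}(x-t)$ annihilates the distribution $1-r_n^{(m)}$. This passes to the limit, so $r$ is a monospline for $T$.

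Let $(\tilde r,\tilde T)$ differ from $(r,T)$ only in a bounded interval $J$. Choose $I\supset J$ whose endpoints are not knots and that has at least $m$ knots of $T$ on each side of $J$. Near an endpoint of $I$, $r_n-r$ is a polynomial of degree less than $m$ tending to 0. Using those $m$ knots, continue it to a spline that becomes zero before reaching $J$. The two corrections tend to 0 uniformly on $I$. Adding them to $\tilde r$ gives a competitor for $(r_n,T_n)$ with knots $\tilde T$ in $I$. Almost minimality and Fatou's lemma show that $(\tilde r,\tilde T)$ costs at least as much as $(r,T)$. ∎

**Lemma A.4.** Every ground state is a translate of $(\mathcal B,\mathbb Z)$.

*Proof of Lemma A.4.* The proof has four steps.

*Step 1 (Stationarity).* Put $\nu=1-r^{(m)}$. No knot is superfluous. Hence at a knot $t$ of multiplicity $\mu$ we have $\mu\le m$, and $\nu$ acts near $t$ as $u\mapsto\sum_{i<\mu}a_iu^{(i)}(t)$ with $a_{\mu-1}\ne0$.

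The function $r$ is orthogonal to all B-splines on $T$. So there is a $g$ with $g^{(m)}=(-1)^mr$ that vanishes on $T$, counting multiplicity. By Lemma A.3 and Rolle's theorem, $g,\ldots,g^{(m-1)}$ are bounded. When translates of the pair converge, so do the corresponding translates of $g$.

Suppose that $\nu$ is changed near $t$ by a distribution $\chi$, without increasing the number of knots. Adjust the coefficients at $m$ other knots so that the total change annihilates polynomials of degree less than $m$. Then $r$ changes by a compactly supported spline $-s$, with $\int rs=\chi(g)$ and $\|s\|_2\le C\|\chi\|$. Here $\|\chi\|$ is the norm dual to $H^m$, and $C$ may depend on the knots. Minimality gives
$$2\chi(g)\le C\|\chi\|^2. \tag{A.4}$$

Multiplicity $m$ is impossible. In that case $r$ jumps at $t$, and moving the knot shows that $r(t-)=-r(t+)\ne0$. Replace $t$ by $m$ simple knots spaced $\varepsilon$ apart, keeping the two adjoining polynomials. After rescaling, the transition between them tends to $r(t-)(1-2G)$, where $G$ is the distribution function of a B-spline of order $m-1$. This lowers $\int r^2$ by $c\varepsilon+o(\varepsilon)$.

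Thus $\mu<m$, and $g$ is $C^{\mu+1}$ near $t$. Translating the functional at $t$ by $\pm\varepsilon$ gives $\|\chi\|=O(\varepsilon)$ and $\chi(g)=\pm\varepsilon a_{\mu-1}g^{(\mu)}(t)+o(\varepsilon)$. By (A.4), $g^{(\mu)}(t)=0$.

*Step 2 (Counting Signs).* We use a Budan–Fourier count (cf. de Boor and Schoenberg 1976). Outside a discrete set, let $v(x)$ be the number of sign changes in $g(x),\ldots,g^{(2m)}(x)$. Within a gap, $v$ is nonincreasing and falls at each zero of $g$.

At a knot $t$, consider the $2m$ pairs $(g^{(i)},g^{(i+1)})$. A pair whose first member is continuous and vanishes at $t$ loses a sign change. Hence the first $\mu+1$ pairs lose $\mu+1$ changes, while the last $\mu+1$ pairs gain at most $\mu+1$. Any other pair has continuous members. It can gain only if its second member vanishes at $t$, and then the next pair loses. So $v$ is nonincreasing on $\mathbb R$, and is constant on two half-lines.

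On such a half-line, $g$ vanishes only at knots. At each knot, $g^{(\mu+1)}(t)\ne0$ and all of the last $\mu+1$ pairs gain. Since $g^{(2m-\mu-1)}$ is continuous and $g^{(2m)}=(-1)^m$, it follows that $\mu$ is odd and $a_{\mu-1}>0$. Thus $g$ has constant sign on the half-line. Integration by parts with a smooth cutoff gives $\int_Ig=\int_Ir^2+O(1)\ge c|I|-O(1)$, so $g\ge0$ there.

Suppose that $\mu\ge3$ at one of these knots. Let $X$ consist of $t-\varepsilon$, $t+\varepsilon$, and $\mu-2$ copies of $t$. Replace the functional at $t$ by its value on the Hermite interpolant of $u$ at $X$. The interpolation remainder formula gives, in divided differences,
$$\chi(u)=\varepsilon^2\{(\mu-2)!\,a_{\mu-2}\,u[X,t]+(\mu-1)!\,a_{\mu-1}\,u[X,t,t]\}.$$
Since $\mu+1\le m$, we have $\|\chi\|=O(\varepsilon^{3/2})$. But $\chi(g)\ge c\varepsilon^2$, because $g^{(\mu)}(t)=0<g^{(\mu+1)}(t)$. This contradicts (A.4). Hence $g\ge0$ and $\nu\ge0$ on any half-line where $v$ is constant.

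Call a ground state *regular* if $g\ge0$ and $\nu\ge0$ everywhere. Its knots are then simple. Limits of translates toward $\pm\infty$ are always regular, and it suffices to prove the lemma for regular states. Indeed, both limiting values of $v$ then equal its value for $g_1$. So $v$ is constant, and the original state is regular.

*Step 3 (Comparison).* Let the state be regular, and choose $h$ so that $\max g_h=\sup g$. Define $\vartheta:\mathbb R\to[0,h/2]$ by $g=g_h\circ\vartheta$. We claim that
$$|g^{(2m-1)}|\le h/2\quad\text{and}\quad|\vartheta(x)-\vartheta(y)|\le|x-y|. \tag{A.5}$$
This is a comparison theorem of the type due to Hörmander (1954). We verify it by the periodization method of Cavaretta (1974).

Since $g$ is bounded and $\nu\ge0$, the mass of $\nu$ on unit intervals is bounded. Hence so are all derivatives of $g$ through order $2m-1$. Multiply $g$ by a constant slightly below 1 and by a slowly varying cutoff, add a small positive constant, and extend with a long period $Nh$. The result $G$ satisfies $0<G<\max g_h$ and $(-1)^mG^{(2m)}\le\theta$ for some $\theta<1$.

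For any $x_0$, the difference $\Delta=g_h(\cdot-x_0)-G$ alternates in sign at the $2N$ extrema of $g_h(\cdot-x_0)$. The function $(-1)^m\Delta^{(2m-1)}$ increases strictly on each interval $(x_0+ih,x_0+(i+1)h)$, so it has at most $2N$ cyclic sign changes. By Rolle's theorem, both functions have exactly $2N$.

In particular, $\Delta^{(2m-1)}$ changes sign inside each of these intervals. This gives $|G^{(2m-1)}(x_0)|<h/2$ at continuity points. Also, $\Delta$ changes sign just once between successive extrema. A failure of the Lipschitz bound would produce three such changes, for a suitable $x_0$ and $G$ close to $g$. Letting $G\to g$ proves (A.5).

The slope of $g^{(2m-1)}$ in each gap is $(-1)^m$. By (A.5), all gaps are therefore at most $h$, and $g(x)\le g_h(\operatorname{dist}(x,T))$.

Take a limit $g^*$ of translates with $g^*(h/2)=\max g_h$. These bounds and (A.5) force $0$ and $h$ to be consecutive knots of $g^*$, and $g^*=g_h$ on $[0,h]$. On the next gap, of length $h'\le h$, we have $g^*(h+y)=g_h(y)-ay^{2m-1}$ for some $a$. The double zero at its right end gives
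$$h'g_h'(h')=(2m-1)g_h(h').$$
However, $yg_h'(y)\le2g_h(y)$ on $(0,h)$, because $g_h'$ is concave on the first half and negative on the second. So $h'=h$ and $a=0$. Induction in both directions gives $g^*=g_h$.

This ground state has cost $h^{2m}+2m/h$ per unit length, which is minimized only at $h=1$. Replacing a long stretch by $\mathcal B$ shows that $h=1$.

*Step 4 (Rigidity).* Every regular state thus has $g_1$ as a limit of translates. Moreover, on each of its gaps $I$,
$$\int_I(b-g)\ge b|I|-2\int_0^{|I|/2}g_1\ge0. \tag{A.6}$$
The left side vanishes only if $|I|=1$ and $g$ is a translate of $g_1$ on $I$. Now consider
$$H=2g+\sum_{i=1}^{2m-1}(-1)^{m+i}g^{(i)}g^{(2m-i)}.$$
Its derivative vanishes in each gap, and it is continuous at the knots because $g'=0$ there. So $H$ is constant. Integration by parts, with $g=0$ on $T$, gives
$$H\cdot(y-x)=p\int_x^yg+\Gamma(y)-\Gamma(x),$$
where $\Gamma$ is a fixed quadratic form in $g,\ldots,g^{(2m-1)}$. It follows that $H=pb$ for $g_1$, and hence also for $g$.

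Apply Step 3 to the limits of $g$ at $\pm\infty$. A diagonal argument gives $x_n\to-\infty$ and $y_n\to\infty$ such that the translates of $g$ centered at these points tend to $g_1(\cdot+1/2)$. Then $\Gamma(y_n)-\Gamma(x_n)\to0$, and so $\int_{x_n}^{y_n}(b-g)\to0$. The two incomplete gaps contribute $o(1)$. Therefore the left side of (A.6) vanishes on every gap. ∎

### Proof of Theorem 3

For $m\le2$, the restriction of $\mathcal B$ to $(0,1)$ is orthogonal to all polynomials of lower degree. Each gap then contributes at least $bh_i^p$ to $\int r^2$. The result follows because $\sum h_i^p=pL-2mN+\sum\phi(h_i)$.

For $m\ge3$, we select a minimizing counterexample, a device used in a different setting by Cicalese and Leonardi (2012). Suppose that (4) fails for a sequence $\eta_n\to0$. By repeating the period, we may assume that the lengths $L_n$ tend to infinity. On the $n$th circle, minimize
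$$\mathcal I(T)/b+2mN-pL_n-\sum\phi_{\eta_n}(h_i). \tag{A.7}$$
For large $n$, $N$ is bounded along a minimizing sequence. The functional $\mathcal I$ is lower semicontinuous by the weak convergence argument in Lemma A.3. So the minimum is attained, and it is negative.

Since $\sup\phi_{\eta_n}\to0$, arbitrary translates of the minimizers form an almost minimal sequence. Suppose that infinitely many minimizers have a gap with $|h_i-1|>\delta$, where $\delta$ is from Lemma A.2. Centering at these gaps gives a limit that contradicts Lemma A.4. Hence Lemma A.2 applies for large $n$. It shows that (A.7) is at least $\sum(\phi-\phi_{\eta_n})(h_i)\ge0$, a contradiction. ∎

### Proof of Theorem 1

For (a), use the path (3). Its interval lengths $h_i$ are $O(1/k)$. With a bounded number of exceptions, the ratios of adjacent lengths tend to 1 uniformly.

On the knots $\mathbb Z$, the function $x^m/m!-\Pi(x^m/m!)$ is a monospline of period 1, so it equals $\mathcal B+c_0$ for some real $c_0$. Let $N_i$ be the normalized B-splines for (3), and approximate $f$ by
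$$\Pi f+c_0\sum_if^{(m)}(t_i)h_i^mN_i,$$
where the $i$th interval is chosen in the support of $N_i$. Rescale an interval to unit length and subtract the Taylor polynomial of $f$ of degree $m-1$. By continuity of $\Pi$ in the nearby knots, the squared error on that interval is $\{bf^{(m)}(t_i)^2+o(1)\}h_i^p$. Intervals near the exceptions and the endpoints contribute $O(k^{-p})$ in total, by (A.1).

With $A_\varepsilon=A+\varepsilon$, we obtain
$$e^2(\mathbf t_{k+1})\le(b+o(1))A_\varepsilon^p\sum_{jk\le i<(j+1)k}(i\log q)^{-p}=(\kappa+o(1))\,bA_\varepsilon^pk^{-2m}.$$
Letting $\varepsilon\to0$ proves (a).

For (b) and (c), take $J_m=\lceil1/\eta\rceil$ when $m\ge3$. We first construct a potential. Let $\psi(z)=z^p-p\kappa z+2m\kappa$, which has its minimum at $z_*=\kappa^{1/(2m)}\in(z_0,z_1)$. Since $z_0^{-1}-z_1^{-1}=\log q$ and $z_1^{2m}-z_0^{2m}=2m\kappa\log q$,
$$\frac{\psi(z_0)}{z_0}=\frac{\psi(z_1)}{z_1},\qquad\int_{z_0}^{z_1}\frac{\psi(z)}{z^2}\,dz=0.$$
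Put $\beta=\psi(z_0)$, and let $\bar\psi(z)$ be the value of $\psi$ at the point of $[z_0,z_1]$ nearest to $z$. Define $V(0)=\beta$ and
$$V(z)=z\Big\{\frac\beta{z_0}-\int_{z_0}^z\frac{\bar\psi(u)}{u^2}\,du\Big\}.$$
Then $V=\beta$ on $[0,z_0]$, $V=q\beta$ on $[z_1,\infty)$, and $V-zV'=\bar\psi$. On $(z_0,z_1)$, $V''=-\psi'/z$ is first positive and then negative, while $V'$ vanishes at both ends. So $V$ increases there, and
$$0<\beta\le V\le q\beta. \tag{A.8}$$

Take $F$ and $A'$ from Lemma A.1, and put $y_i=F(t_i)-F(t_{i-1})$. Dilate the circle to length $\tau/z_*$ and apply Theorem 3. For $m\ge3$, the interval $[z_0/z_*,z_1/z_*]$ lies in $[1-\eta,1+\eta]$. Also, $z_*^p\phi(z/z_*)=\psi(z)+2m(z_*^p-\kappa)$. Because $T_0$ affects only a bounded number of gaps,
$$\frac{\tau^pe^2(\mathbf t)}{bA'^p}+2m\kappa k\ge p\kappa\tau+\sum_{i=1}^k\bar\psi(\tau y_i)-C, \tag{A.9}$$
with $C$ independent of $\mathbf t$ and $\tau$.

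Set $\lambda=2m\kappa bA'^p\tau^{-p}$. Let $k(\tau)$ be the largest minimizer in the definition of $R(\lambda)$; it is nondecreasing in $\tau$. At $\mathbf t_{k(\tau)}$, the left side of (A.9) is $\tau^pR(\lambda)/(bA'^p)$. By (2),
$$\tau^pR^*(\lambda)/(bA'^p)\sim p\kappa^{1-1/p}\tau A/A'.$$

Suppose that $R/R^*\le\kappa^{1/p}-\varepsilon$ for all $\tau\in[\tau_0,\tau_1]$. Choose $A'$ close to $A$, and let $\tau_0$ exceed a threshold that does not depend on the path. Then, throughout this range,
$$k(\tau)\le2\tau,\qquad\sum_i\bar\psi(\tau y_i)\le-c\tau,$$
where $c=c(m,j,\varepsilon)>0$.

Let $\Phi(\tau)=\tau^{-1}\sum_iV(\tau y_i)$, computed for $\mathbf t_{k(\tau)}$. Then $0\le\Phi\le2q\beta$. Between jumps of $k(\tau)$,
$$\Phi'(\tau)=-\tau^{-2}\sum_i\bar\psi(\tau y_i)\ge c/\tau.$$
The step from $\mathbf t_l$ to $\mathbf t_{l+1}$ removes $j_l$ intervals and creates $j_l+1$. By (A.8), it changes $\sum V$ by at least
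$$(j_l+1)\beta-j_lq\beta=\beta(1-j_l/j).$$
With $G(\tau)=k(\tau)-D_{k(\tau)}/j\le2\tau$, integration by parts gives
$$2q\beta\ge c\log\frac{\tau_1}{\tau_0}+\beta\Big\{\frac{G(\tau_1)}{\tau_1}-2+\int_{\tau_0}^{\tau_1}\frac{G(\tau)}{\tau^2}\,d\tau\Big\}.$$

If $D_k\le jk$ for all $k$, then $G\ge0$ and $\tau_1/\tau_0$ is bounded. This proves (c). For any path with budget $j$, we have $G(\tau)\ge-o(\tau)$, so the inequality fails as $\tau_1\to\infty$. Hence $Q_m(j)\ge\kappa^{1/p}$, which together with (a) proves (b). ∎

The last lemma says that two efficient knot sets of slightly different sizes cannot share many knots. Unions of multisets are formed with the larger multiplicity.

**Lemma A.5.** Fix $\varepsilon>0$ and $0<\delta\le1/3$, and put $\theta=\varepsilon(2+\delta)/\delta$. Let $\tau_1=\tau$ and $\tau_2=(1+\delta)\tau$. Suppose that multisets $T_1,T_2$ on $\mathbb R/\mathbb Z$ satisfy
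$$|T_i|\le(1+\varepsilon)\tau_i,\qquad\mathcal I(T_i)\le2(2\pi\tau_i)^{-2m}.$$
Then $|T_1\cup T_2|\ge2(1-\theta-o(1))\tau$ as $m\to\infty$, uniformly in $\tau$, $T_1$, and $T_2$.

*Proof of Lemma A.5.* Let $r_i$ be the minimizing monospline, and let $\hat\nu_i(l)$ be the Fourier coefficients of $1-r_i^{(m)}$. Then $\sum_{l\ge1}|\hat\nu_i(l)|^2(\tau_i/l)^{2m}\le1$. The function
$$C_i(z)=1+2\sum_{l\ge1}\hat\nu_i(l)z^l$$
is rational of degree at most $|T_i|$. Its poles lie at the points $e^{2\pi\mathrm it}$, $t\in T_i$, and it is purely imaginary on the unit circle. Hence
$$S_i=\frac{C_i-1}{C_i+1}=\frac{U_i}{W_i},$$
where $U_i$ and $W_i$ are finite Blaschke products with total degree at most $|T_i|$.

Write $\langle\cdot\rangle_y$ for the mean over $|z|=e^{-y}$. Since $xe^{-x}\le e^{-1}$, Parseval's identity gives $\langle|C_i-1|^2\rangle_y\le4e^{-2m}$ for $y\ge m/\tau_i$. In the disk, $|U_i|\le\min(1,|S_i|)\le|C_i-1|$. By log-convexity of quadratic means,
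$$\langle|U_i|^2\rangle_y\le4e^{-2\tau_iy},\qquad0\le y\le m/\tau_i.$$

At $y_0=\sqrt m/\tau$, define the nonnegative functions $u_i=-m^{-1/2}\log|U_i|$ and $w_i=-m^{-1/2}\log|W_i|$. By Markov's inequality, $u_i\ge\tau_i/\tau-m^{-1/4}$ outside a set of normalized measure $o(1)$. Jensen's formula gives $\langle u_i+w_i\rangle_{y_0}\le(1+\varepsilon)\tau_i/\tau$. Therefore
$$\langle(u_1-1)_++w_2\rangle_{y_0}\le\varepsilon(2+\delta)+o(1).$$

Outside a set of measure at most $\theta+o(1)$, we thus have both $(u_1-1)_++w_2\le\delta-2m^{-1/4}$ and $u_2\ge1+\delta-m^{-1/4}$. At these points, $|S_1|\ge e^{-(1+\delta)\sqrt m}$ and $|S_2|\le\min(1,|S_1|/2)$ for large $m$. It follows that
$$\Delta=C_1-C_2=\frac{2(S_1-S_2)}{(1-S_1)(1-S_2)}$$
satisfies $\log|\Delta|>-2\sqrt m$ there.

Let $N=|T_1\cup T_2|$, and let $\omega$ be the monic polynomial with the corresponding $N$ zeros on the unit circle. The function $\max(\log|\Delta|,-2\sqrt m)+\log|\omega|$ is subharmonic. Also, $|\Delta|$ is invariant under reflection in the unit circle. Hence
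$$\langle\max(\log|\Delta|,-2\sqrt m)\rangle_y+N|y|/2$$
is convex and even in $y$, and so is nondecreasing for $y>0$.

Next, the function
$$M(y)=\big\langle\max\{\log|\Delta|,\,-2\sqrt m-\tau(y-y_0)\}\big\rangle_y$$
is convex for $y>0$. The preceding monotonicity and the bound on the exceptional set give
$$M'(y_0+)\ge-N/2-(\theta+o(1))\tau.$$
Finally, $M(y_0)\ge-2\sqrt m$ and $M(m/\tau)\le\log\langle|\Delta|+e^{-m}\rangle_{m/\tau}\le-m+\log5$. Convexity now yields $N/(2\tau)+\theta\ge1-o(1)$. ∎

### Proof of Theorem 2

Only the first inequality remains. Put $\varepsilon=1/(24j)$ and $\delta=8\varepsilon$, so that $\theta=1/4+\varepsilon$. Suppose that a path with budget $j$ has $\limsup R/R^*<1+1/(25j)$.

Parametrize $\lambda$ by $u$ as in (2), and put $\tau=u(4p)^{-1/(2m)}$. Let $k(\tau)$ be the largest minimizer for $R(\lambda)$. Apply Lemma A.1 to $\mathbf t_{k(\tau)}$, with $A'^p\ge2A^p/3$. Since $b\le4(2\pi)^{-2m}$, for large $u$ we get
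$$\mathcal I(T)\le2pbu^{-2m}\le2(2\pi\tau)^{-2m},\qquad|T|\le\Big(1+\frac1{25j}\Big)\frac{pu}{2m}+|T_0|.$$
If $m$ exceeds a threshold depending only on $j$, then $|T|\le(1+\varepsilon)\tau$ for all large $\tau$.

Step $l$ of the path introduces at most $j_l$ new knot positions. By Lemma A.5,
$$D_{k((1+\delta)\tau)}-D_{k(\tau)}\ge\{2(1-\theta)-(1+\varepsilon)-\gamma_m\}\tau=(\tfrac12-3\varepsilon-\gamma_m)\tau,$$
where $\gamma_m\to0$ depends only on $m$ and $j$. Summing along a geometric sequence gives
$$\liminf_{\tau\to\infty}\frac{D_{k(\tau)}}\tau\ge\frac{1/2-3\varepsilon-\gamma_m}{\delta}=\frac{3j}2-\frac38-3j\gamma_m.$$
The budget bounds the same quantity above by $j(1+\varepsilon)=j+1/24$. The two bounds are incompatible for large $m$. ∎
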